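# Minimax PAC-Bayesian Margin Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** PAC-Bayesian margin bounds are usually derived from an isotropic Gaussian prior and a one-parameter family of posteriors. We determine how much other choices can gain when the prior is independent of the data distribution and the KL form of the PAC-Bayesian theorem is applied to the 0-1 loss. Let $k=m\gamma^2$, where $m$ is the sample size and $\gamma$ is the margin. For samples separable with margin $\gamma$, and $1\le k<m$, we compute exactly the largest version space mass that priors can guarantee in all dimensions. The Gaussian attains it, even in competition with priors on nonlinear classifiers. For margin error $\ell\le1/4$ and $k$ above a very large absolute constant, we find the exact limit as $m\to\infty$ of the best worst-case bound over all priors and posteriors on linear classifiers. This rests on a new inequality for Gaussian exceedances. Finally, for fixed $0<\ell<1/2$ and arbitrary classifiers, the best bound is $\ell+\sqrt{\ell(1-\ell)(\ln k+O(1))/k}$ as $m$ and then $k$ tend to infinity. The factor $\sqrt{\ln k}$, which other methods avoid, therefore survives every such choice of prior and posterior.

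## 1 Introduction

A PAC-Bayesian margin bound involves two choices, a prior and a posterior. Langford and Shawe-Taylor [9] chose an isotropic Gaussian and its restrictions to halfspaces. McAllester [13] made their bound explicit by selecting the halfspace. This paper studies the variational problem in which both choices are free.

Let $S$ consist of $m$ pairs $\langle x,y\rangle$, where $x\in R^d$ is a unit vector and $y\in\{-1,1\}$. For a unit vector $w$, let $\ell_\gamma(w,S)$ be the fraction of pairs with $y(w\cdot x)<\gamma$. Put $k=m\gamma^2$. We mostly work in the thermodynamic limit of [13], in which $k$ and $\ell=\ell_\gamma(w,S)$ stay fixed as $m\to\infty$. In this limit McAllester's bound on the error of a Gibbs classifier is

$$\ell+\sqrt{\frac{2(\ell+1/k)\ln k}{k}}+\frac{1+2\ln k}{k}\qquad(k\ge1).\tag{1}$$

Larsen and Schalburg [10] have since bounded the error of $w$ itself by

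$$\ell+O\left(\sqrt{\frac{\ell\ln(e/\ell)}{k}}+\frac{\ln(ek)}{k}\right).\tag{2}$$

This matches a lower bound of Grønlund, Kamma and Larsen [5] up to a constant factor. For the hard-margin support vector machine, Hanneke and Kontorovich [6] obtain $O(1/k)$. These results leave open whether a better prior or posterior would turn (1) into (2). The impossibility theorem of Livni and Moran [11] does not decide this, since it concerns thresholds without a margin.

Let $Z$ be a standard normal variable with density $\varphi$ and upper tail $\Phi$, and put $N=1-\Phi$. The version space of $S$ is the set of classifiers that make no error on $S$. We show that if $\ell=0$ and $1\le k<m$, then its Gaussian mass is at least

$$V_m(k)=\mathrm E\left[N\left(\sqrt{\tfrac{k-1}{m-k}}\,Z\right)^m\right].\tag{3}$$

No priors, on any kind of classifier, guarantee more in every dimension. Herbrich and Graepel [7] earlier bounded this mass in terms of the margin and the dimension. For $\ell=0$ and every $k>1$, the best PAC-Bayesian bound in the thermodynamic limit turns out to be exactly

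$$1-\max_{t\ge0}\ e^{-t^2/(2(k-1))}N(t).\tag{4}$$

This is below $1/2$ as soon as $k>1$. At $k=10$ it is about $0.18$, while (1) is about $0.78$.

For linear classifiers, Theorem 2 extends (4) to $\ell\le1/4$ and sufficiently large $k$. For arbitrary classifiers and fixed $0<\ell<1/2$, we show that as $k\to\infty$ the best bound is

$$\ell+\sqrt{\frac{\ell(1-\ell)(\ln k+O(1))}{k}},\tag{5}$$

where the $O(1)$ depends on $\ell$. The leading term can already be reached by tuning the implicit bound of [9]. What is new in (5) is that no prior and posterior improve on it.

Formula (3) comes from showing that two known Gaussian inequalities meet at the same sample. One is Mulgund's comparison of Gaussian maxima [14], and the other is the exchangeable Gaussians theorem of Isaksson and Mossel [8]. With margin errors the weights that arise are not log-concave, and Mulgund's argument no longer applies. Our main technical contribution, Lemma 4, supplies the missing inequality.

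Our lower bounds concern what the PAC-Bayesian theorem can certify, rather than true error rates. They allow the prior to depend on $m$, $d$, $\gamma$ and $\ell$, but not on the data or their distribution.

## 2 The PAC-Bayesian Variational Problem

A prior $P$ is the law of a jointly measurable random classifier. A weight vector $u$ is a classifier that errs when $y(u\cdot x)\le0$. Write $\ell(h,S)$ for the error rate of $h$ on $S$, and $\ell(Q,S)$ for its average over $h\sim Q$. Using the Bernoulli divergence, define

$$U(q,x)=\sup\{\epsilon\in[0,1]:KL(q\|\epsilon)\le x\}.$$

This function is continuous and nondecreasing in both arguments. The derivative of $KL(q\|\epsilon)$ in $\epsilon$ is at least $4(\epsilon-q)$ for $\epsilon\ge q$, so

$$U(q,x+x')\le U(q,x)+\sqrt{x'/2}.\tag{6}$$

We use Maurer's form [12] of the PAC-Bayesian theorem. For an IID sample of size $m\ge8$, with probability at least $1-\delta$, every posterior $Q$ has true error at most $U(\ell(Q,S),(KL(Q\|P)+\ln(2\sqrt m/\delta))/m)$. By (6), the best such bound exceeds

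$$b(P,S)=\inf_Q\ U\big(\ell(Q,S),\,KL(Q\|P)/m\big)$$

by at most $\sqrt{\ln(2\sqrt m/\delta)/(2m)}$. Foong et al. [3] use the same expression, without the confidence term, as a benchmark for generic PAC-Bayesian theorems.

Call $S$ *admissible* if $\ell_\gamma(w,S)\le\ell$ for some unit vector $w$, where $\gamma=\sqrt{k/m}$. The best dimension-independent margin bound is

$$B^{\rm all}_m(\ell,k)=\sup_d\ \inf_P\ \sup_{S\text{ admissible}}b(P,S).$$

Define $B^{\rm lin}_m$ by restricting $P$ to priors on weight vectors, and $B^{\rm iso}_m$ by taking $P$ to be the isotropic Gaussian. Then $B^{\rm all}_m\le B^{\rm lin}_m\le B^{\rm iso}_m$.

The optimization over $Q$ is standard [2, 4]. For $0<p<1$ put $W_p(P,S)=\mathrm E_{h\sim P}(1-p)^{m\ell(h,S)}$.

**Lemma 1 (Catoni; Germain et al.).** *We have $b(P,S)=\inf_{0<p<1}\big(1-W_p(P,S)^{1/m}\big)/p$.*

*Proof.* The supremum over $p$ of $q\ln(1-p)-\ln(1-p\epsilon)$ is $KL(q\|\epsilon)$ if $\epsilon\ge q$, and zero otherwise. Hence

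$$U(q,x)=\inf_{0<p<1}\frac{1-(1-p)^qe^{-x}}{p}.\tag{7}$$

By the Gibbs variational principle,

$$\sup_Q\ (1-p)^{m\ell(Q,S)}e^{-KL(Q\|P)}=W_p(P,S).\tag{8}$$

Now exchange the infima over $Q$ and $p$. □

For lower bounds we need one sample that is hard for all $p$ at once.

**Lemma 2.** *Let $S$ be a random sample that is admissible with probability greater than $1/2$. Suppose $C\ge1$ and $\mathrm E_SW_p(P,S)\le C\,M(p)^m$ for all $p$, where $M>0$. Then some admissible $S$ satisfies*

$$b(P,S)\ge\inf_p\frac{1-M(p)}{p}-\sqrt{\frac{\ln(2C(m+1))}{2m}}.$$

*Proof.* Let $\pi_e(S)$ be the prior mass of the classifiers making exactly $e$ errors. Omit those $e$ for which it vanishes almost surely. The sum $\sum_e\pi_e(S)/\mathrm E\pi_e$ has mean at most $m+1$, so it is at most $2(m+1)$ for some admissible $S$. For this sample, $W_p(P,S)\le2C(m+1)M(p)^m$ for all $p$. By (7) and (8), every $Q$ satisfies

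$$U\left(\ell(Q,S),\frac{KL(Q\|P)+\ln(2C(m+1))}{m}\right)\ge\inf_p\frac{1-M(p)}p.$$

Apply (6). □

Our answers are expressed through the following function, defined for $\ell\ge0$, $0<a\le1-\ell$ and $K>0$:

$$\Psi(\ell,a,K)=\inf_{t\ge0,\ 0\le\eta\le1}U\left(\ell+a\eta,\ \frac{t^2}{2K}+a\,KL(\eta\|\Phi(t))\right).\tag{9}$$

It is continuous, because the expression being minimized is continuous and tends to $1$ as $t\to\infty$, locally uniformly in the parameters. Using (7) and minimizing over $\eta$ for fixed $t$ gives the equivalent form

$$\Psi(\ell,a,K)=\inf_{t\ge0,\ 0<p<1}\frac{1-(1-p)^\ell(1-p\Phi(t))^ae^{-t^2/(2K)}}{p}.\tag{10}$$

We will connect it to finite samples through the inequality

$$\mathrm E(1-p\Phi(\sigma Z))^n\le(1+\sqrt n)\max_{t\ge0}e^{-t^2/(2\sigma^2)}(1-p\Phi(t))^n\qquad(\sigma>0).\tag{11}$$

To check (11), write the maximum as $e^{-x^2/2}$ with $x\ge0$. Taking $t=0$ shows that $x^2\le2n\ln2$. The left side is at most $\mathrm E\min(1,e^{(Z^2-x^2)/2})$, which is at most $(1+2x/\sqrt{2\pi})e^{-x^2/2}$.

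## 3 Priors on Linear Classifiers

Write $z_i=y_ix_i$, and let $g$ be a standard Gaussian weight vector. Given $w$, decompose

$$z_i=a_iw+\sqrt{1-a_i^2}\,u_i,\tag{12}$$

where $u_i$ is a unit vector orthogonal to $w$. If $d=1$, first append a zero coordinate. We begin with the separable case, using Theorem 2.1 of [14].

**Lemma 3 (Mulgund).** *Let $X\in R^m$ be a centered Gaussian vector whose covariance $R$ has unit diagonal and satisfies $R\succeq\mathbf 1\mathbf 1^T/m$. Then $\mathrm P[\max_iX_i\le t]\ge N(t)^m$ for all real $t$.*

**Theorem 1.** *Let $1\le k<m$. If $\ell_\gamma(w,S)=0$ for some unit vector $w$, then the isotropic Gaussian gives the version space of $S$ mass at least $V_m(k)$.*

*Proof.* Take $w$ in the direction of the point of the convex hull of the $z_i$ nearest the origin. This direction maximizes the margin, so $a_i\ge\gamma$ in (12). If all $z_i$ equal $w$, the mass is $1/2\ge V_m(k)$. Otherwise the nearest point has norm less than one, and projecting it onto $w^\perp$ shows that $0$ is in the convex hull of the $u_i$.

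Put $z_i'=\gamma w+\sqrt{1-\gamma^2}\,u_i$. Suppose $g\cdot z_i'>0$ for all $i$. Since $\gamma w$ is in the convex hull of the $z_i'$, we have $g\cdot w>0$. Each $z_i$ is a nonnegative combination of $z_i'$ and $w$, so $g$ lies in the version space.

Let $G$ be the Gram matrix of the $u_i$, and put $\rho=(k-1)/(m-1)$. The variables $g\cdot z_i'$ have covariance

$$\gamma^2\mathbf 1\mathbf 1^T+(1-\gamma^2)G=\rho\mathbf 1\mathbf 1^T+(1-\rho)R,\qquad R=\tfrac1m\mathbf 1\mathbf 1^T+\left(1-\tfrac1m\right)G.$$

They are therefore distributed as $\sqrt\rho\,Z-\sqrt{1-\rho}\,X_i$, with $X$ as in Lemma 3 and independent of $Z$. Apply that lemma conditionally on $Z$, noting that $\rho/(1-\rho)=(k-1)/(m-k)$. □

We now allow margin errors.

**Theorem 2.** *There is an absolute constant $k_0$ such that for all $k\ge k_0$ and $0\le\ell\le1/4$,*

$$\lim_{m\to\infty}B^{\rm lin}_m(\ell,k)=\lim_{m\to\infty}B^{\rm iso}_m(\ell,k)=\Psi\left(\ell,\ 1-\ell,\ k-\frac1{1-\ell}\right).$$

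The proof uses three lemmas. The first is proved in the appendix.

**Lemma 4.** *There is an absolute constant $t_0>0$ with the following property. Let $t\ge t_0$, $0<p<1$ and $c=p\varphi(t)/(1-p\Phi(t))$. For jointly Gaussian standard normal variables $X_1,\dots,X_n$ with arbitrary correlations,*

$$\mathrm E\,(1-p)^{\#\{i:X_i>t+c\}}\ge(1-p\Phi(t))^ne^{nc^2/2}.$$

Some restriction on $t$ is needed, since the inequality fails for $t=0$, $n=2$, $X_2=-X_1$ and small $p$. The constants $t_0$ and $k_0$ supplied by our proof are very large.

**Lemma 5.** *There is an absolute constant $k_0$ such that for $k\ge k_0$ and $0\le\ell\le1/2$, with $a=1-\ell$ and $K=k-1/a$,*

$$\limsup_mB_m^{\rm iso}(\ell,k)\le\Psi(\ell,a,K).$$

*Proof.* We first exclude $t<t_0$ from (9). For such $t$, either $a\eta\ge\Phi(t_0)/4$, or Pinsker's inequality gives $a\,KL(\eta\|\Phi(t))\ge\Phi(t_0)^2/4$. In both cases the expression in (9) exceeds $\ell$ by at least a positive absolute constant. On the other hand, the choice $t=K^{1/4}$, $\eta=\Phi(t)$ shows that

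$$\Psi(\ell,a,K)\to\ell\quad\text{as }k\to\infty,\text{ uniformly in }\ell\le1/2.\tag{13}$$

Now choose a nearly optimal $p$ in (10), and an optimal $t$ for that $p$. For large $k$ we have $t\ge t_0$. With $c$ as in Lemma 4, stationarity in $t$ gives $t=acK$. Thus $\tau=t+c$ equals $ack$, and

$$\frac{\tau^2}{2k}-\frac{ac^2}2=\frac{t^2}{2K}.\tag{14}$$

Let $S$ be admissible, and put $j=\lfloor\ell m\rfloor$ and $n=m-j$. Select $n$ points with $a_i\ge\gamma$. When $g\cdot w\ge\tau/\gamma$, such a point can be misclassified only if $X_i=-g\cdot u_i$ exceeds $\tau$. The $X_i$ are independent of $g\cdot w$, so Lemma 4 gives

$$W_p(P,S)\ge(1-p)^j\,\Phi(\tau/\gamma)\,(1-p\Phi(t))^ne^{nc^2/2}.$$

Here $\ln\Phi(\tau/\gamma)=-m\tau^2/(2k)-O(\ln m)$. Take $m$-th roots and use (14) and Lemma 1. □

**Lemma 6.** *If $a=1-\ell$ and $ak>1$, then $\liminf_mB^{\rm lin}_m(\ell,k)\ge\min\{\Psi(\ell,a,k-1/a),\ a/2\}$.*

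*Proof.* Take $d=m$, $j=\lfloor\ell m\rfloor$ and $n=m-j$. Define

$$\rho_n=\frac{n\gamma^2-1}{n-1},\qquad\sigma_n^2=\frac{\rho_n}{1-\rho_n}=\frac{\gamma^2-1/n}{1-\gamma^2}.\tag{15}$$

Choose unit vectors $z_1,\dots,z_n$ with all pairwise inner products equal to $\rho_n$. Their mean is $\gamma w$ for a unit vector $w$, and $w\cdot z_i=\gamma$. Add $j$ copies of $-w$, label all points $+1$, and apply a uniformly random orthogonal map. The resulting sample is always admissible. Each fixed nonzero weight vector has the same distribution of errors on it as $g$ has on the unrotated sample. The zero vector errs everywhere.

Represent $g\cdot z_i$ as $\sqrt{\rho_n}Z+\sqrt{1-\rho_n}Z_i$ with independent standard normals. The event $g\cdot w\ge0$ contributes at most $(1-p)^j\mathrm E(1-p\Phi(\sigma_nZ))^n$ to $\mathrm E_SW_p$.

If $g\cdot w<0$, then $g\cdot z_i\le\sqrt{1-\rho_n}(Z_i-\bar Z)$, where $\bar Z$ is the mean of the $Z_i$. These differences are independent of $\bar Z$. Conditioning on $\bar Z\ge0$ therefore gives

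$$\mathrm E(1-p)^{\#\{i:Z_i-\bar Z\le0\}}\le2\,\mathrm E(1-p)^{\#\{i:Z_i\le0\}}=2(1-p/2)^n.$$

By (11), Lemma 2 applies with $C=3+\sqrt m$ and

$$M(p)=\max\left\{(1-p/2)^{n/m},\ \max_{t\ge0}\,(1-p)^{j/m}(1-p\Phi(t))^{n/m}e^{-t^2/(2m\sigma_n^2)}\right\}.$$

Since $(1-p/2)^{n/m}\le1-np/(2m)$, formula (10) gives

$$\inf_p\frac{1-M(p)}p\ge\min\left\{\frac n{2m},\ \Psi\left(\frac jm,\frac nm,m\sigma_n^2\right)\right\}.$$

Finally, $m\sigma_n^2\to k-1/a$. □

If $\ell\le1/4$ and $k$ is large, then (13) gives $\Psi<3/8\le a/2$. Lemmas 5 and 6 then prove Theorem 2.

## 4 Priors on Arbitrary Classifiers

One might hope to beat the Gaussian by giving mass to nonlinear classifiers. This section shows that for separable samples nothing is gained, and that otherwise at most the $O(1)$ in (5) is affected. We use the following case of Theorem 1.2 of [8].

**Lemma 7 (Isaksson and Mossel).** *Let $g_0,\dots,g_n$ be independent standard Gaussian vectors in $R^d$. Let $0\le\rho<1$, $\sigma^2=\rho/(1-\rho)$ and $\zeta_i=\sqrt\rho\,g_0+\sqrt{1-\rho}\,g_i$. If $A$ has Gaussian measure $1/2$, then $\mathrm P[\zeta_1,\dots,\zeta_n\in A]\le\mathrm E\,N(\sigma Z)^n$.*

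**Theorem 3.** *Let $P$ range over priors on arbitrary classifiers.*

*(a) For $1\le k<m$, with $S$ ranging over the samples in $R^d$ that are separable with margin $\gamma$,*

$$\inf_d\ \sup_P\ \inf_S\ P(\text{version space of }S)=V_m(k).$$

*(b) If $a=1-2\ell>0$ and $ak>1$, then $\liminf_mB^{\rm all}_m(\ell,k)\ge\Psi(\ell,a,k-1/a)$.*

*Proof.* Put $j=\lfloor\ell m\rfloor$ and $n=m-2j$, with $\ell=0$ in part (a). Fix $\rho\in(\rho_n,1)$, where $\rho_n$ is given by (15). Draw $\zeta_1,\dots,\zeta_n$ as in Lemma 7, draw independent uniform labels $y_i$, and set $x_i=y_i\zeta_i/\|\zeta_i\|$. Let $w$ be the unit vector in the direction of $\sum_iy_ix_i$. Complete the sample with $j$ copies each of $\langle w,1\rangle$ and $\langle w,-1\rangle$. Every classifier errs on exactly $j$ of these last points.

As $d\to\infty$, the inner products between distinct vectors $y_ix_i$ converge in probability to $\rho$. Each margin $y_i(w\cdot x_i)$ thus converges to $\sqrt{\rho+(1-\rho)/n}>\gamma$. The sample is admissible with probability tending to one.

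Fix a classifier $h$, and let $\psi(\zeta)=\mathrm P_y[h(y\zeta/\|\zeta\|)=y]$. This function takes values in $\{0,\frac12,1\}$ and satisfies $\psi(\zeta)+\psi(-\zeta)=1$. Split the symmetric set $\{\psi=\frac12\}$ by a hyperplane through the origin, and add either half to $\{\psi=1\}$. This writes $\psi$, almost everywhere, as the average of the indicators of two sets of measure $1/2$.

Given $g_0$, the first $n$ points are classified correctly independently, each with probability $\alpha=\mathrm E[\psi(\zeta_1)\mid g_0]$. Convexity and Lemma 7 give $\mathrm E\alpha^i\le\mathrm EN(\sigma Z)^i$ for every integer $i\ge0$. The polynomial $(1-p+p\alpha)^n$ has nonnegative coefficients, so every prior satisfies

$$\mathrm E_SW_p(P,S)\le(1-p)^j\,\mathrm E(1-p\Phi(\sigma Z))^n.\tag{16}$$

For (a), let $p\to1$ in (16). Some admissible sample has version space mass at most $\mathrm EN(\sigma Z)^m$ divided by the probability of admissibility. Let $d\to\infty$ and then $\rho\downarrow\rho_m$. This gives the upper bound $V_m(k)$, and Theorem 1 gives the lower bound.

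For (b), choose $\sigma^2=\sigma_n^2+m^{-2}$ and take $d$ large. By (16), (11) and Lemma 2,

$$B_m^{\rm all}(\ell,k)\ge\Psi(j/m,\,n/m,\,m\sigma^2)-O\big(\sqrt{(\ln m)/m}\big).$$

Now let $m\to\infty$. □

The following corollary gives the explicit forms announced in the introduction.

**Corollary 1.** *(a) For every $k>1$, each of $B_m^{\rm all}(0,k)$, $B_m^{\rm lin}(0,k)$ and $B_m^{\rm iso}(0,k)$ converges to (4). As $k\to\infty$, this limit is*

$$\frac{\ln k-\frac12\ln(4\pi\ln k)+1+o(1)}{k}.$$

*(b) For fixed $0<\ell<1/2$ and $0<a\le1-\ell$, as $K\to\infty$,*

$$\Psi(\ell,a,K)=\ell+\sqrt{\frac{\ell(1-\ell)}{K}\left(\ln\frac{a^2K}{2\pi\ell(1-\ell)}+2+o(1)\right)}.\tag{17}$$

*Consequently the lower and upper limits in $m$ of all three quantities have the form (5).*

*Proof.* (a) Restricting the Gaussian to the version space gives $B^{\rm iso}_m(0,k)\le1-V_m(k)^{1/m}$. Since $V_m(k)\ge\Phi(t/\sigma_m)N(t)^m$ for each $t\ge0$, the upper limit is at most (4). When $\ell=0$ and $a=1$, the expression in (10) is nonincreasing in $p$. Hence $\Psi(0,1,k-1)$ equals (4), and Theorem 3(b) gives the matching lower limit.

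The optimal $t$ satisfies $\varphi(t)/N(t)=t/(k-1)$. Therefore $t^2/2=\ln k-\frac12\ln(4\pi\ln k)+o(1)$ and $\Phi(t)=(1+o(1))/k$, which gives the expansion.

(b) Put $s=(\ln K)/K$. The choice $t=\sqrt{\ln K}$, $\eta=\Phi(t)$ in (9) gives $\Psi\le\ell+O(\sqrt s)$. We may therefore restrict (9) to points where $\eta=O(\sqrt s)$ and the second argument $x$ of $U$ is $O(s)$. At such points Taylor expansion gives

$$U(\ell+a\eta,x)=\ell+a\eta+\sqrt{2\ell(1-\ell)x}+O(s).$$

The inequality $U(q,x)\le q+\sqrt{2qx}+2x$ from [13] also gives $\Phi(t)\le\eta+O(s^{3/4})$. Put $\lambda=\sqrt{\ell(1-\ell)/K}$. Using $x\ge t^2/(2K)$ for the lower bound and $\eta=\Phi(t)$ for the upper bound, we obtain

$$\Psi=\ell+\min_{t\ge0}\,[a\Phi(t)+\lambda t]+O(s^{3/4}).$$

The minimum occurs where $a\varphi(t)=\lambda$, and it equals $\lambda(t+(1+o(1))/t)=\lambda\sqrt{t^2+2+o(1)}$. This is (17). The last assertion follows from Lemma 5 and Theorem 3(b). □

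For $\ell>0$ we have not determined the exact limit of $B_m^{\rm all}$, nor that of $B_m^{\rm lin}$ outside the range of Theorem 2.

## 5 Appendix: Proof of the Exceedance Inequality

The expectation in Lemma 4 is the probability that a random subset of the constraints $X_i\le t+c$ holds. For each subset we can use log-concavity, but averaging over subsets incurs a loss when the variables are correlated. We first show that correlation also produces a gain, measured by a determinant, and then that the gain is the larger of the two.

The tilting and self-convolution used below come from [14]. Strict versions of the product inequality appear in [14, 16]. Here we need a quantitative version that is uniform in $n$.

Write $X_i=u_i\cdot g$ with unit vectors $u_i$. Let $R$ be their Gram matrix and $R_I$ its principal submatrix on $I$. For $0<\theta\le1/2$ define

$$T_\theta(I)=-\ln\det\big((1-\theta)\mathrm{Id}+\theta R_I\big).$$

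Adding an index multiplies the determinant by a Schur complement in $[1-\theta,1]$. Hence

$$0\le T_\theta(I)-T_\theta(I')\le2\theta|I\setminus I'|\qquad(I'\subseteq I).\tag{18}$$

Suppose $L$ contains each element of $I$ independently with probability $q$. Expansion in principal minors gives $\mathrm E\det(\mathrm{Id}+\theta(R_L-\mathrm{Id}))=\det(\mathrm{Id}+q\theta(R_I-\mathrm{Id}))$. By Jensen's inequality,

$$\mathrm E\,T_\theta(L)\ge T_{q\theta}(I).\tag{19}$$

Call a function $f\ge0$ on the real line *centered* if it is bounded and log-concave, $\mathrm Ef(Z)=1$, and $\mathrm EZf(Z)=0$. For a family of such functions put $Y(f)=\mathrm E\prod_if_i(X_i)$. The next lemma is stated and proved as Lemma 4.1 of [14], where it is attributed as follows.

**Lemma 8 (Milman, Nakamura and Tsuji).** *If all $f_i$ are centered, then $Y(f)\ge1$.*

Define $\mathcal Df(x)=\mathrm E\big[f(\frac{x+Z}{\sqrt2})f(\frac{x-Z}{\sqrt2})\big]$. Then $\varphi\,\mathcal Df$ is the density of the sum, divided by $\sqrt2$, of two independent variables with density $\varphi f$. Together with Prékopa's theorem, this shows that $\mathcal Df$ is centered whenever $f$ is.

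**Lemma 9.** *Suppose all $f_i$ are centered, and $e^{x^2/2}f_i(x)$ is log-concave for $i$ in a possibly empty set $L$. Then $Y(f)^2\ge e^{T_{1/2}(L)/2}\,Y(\mathcal Df)$.*

*Proof.* Let $X'$ be an independent copy of $X$. By rotation invariance,

$$Y(f)^2=\mathrm E\prod_ih_i(X_i'),\qquad h_i(v)=f_i\left(\tfrac{X_i+v}{\sqrt2}\right)f_i\left(\tfrac{X_i-v}{\sqrt2}\right).$$

Condition on $X$. Put $\tilde h_i(v)=e^{v^2/2}h_i(v)$ for $i\in L$, and $\tilde h_i=h_i$ otherwise. These functions are even and log-concave, hence nonincreasing in $|v|$.

Absorb the factors $e^{-v^2/2}$ into the law of $X'$. The normalizing constant is $\det(\mathrm{Id}+R_L)^{-1/2}$, and the underlying Gaussian vector now has covariance $(\mathrm{Id}+\sum_{i\in L}u_iu_i^T)^{-1}$. Thus $X_i'$ has variance at most $1/2$ for $i\in L$, and at most $1$ otherwise.

Šidák's inequality [15] says that a centered Gaussian vector gives a symmetric box at least the product of its marginal probabilities. Applied to the level sets of the $\tilde h_i$, it gives

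$$\mathrm E_{X'}\prod_ih_i(X_i')\ge\det(\mathrm{Id}+R_L)^{-1/2}\prod_{i\in L}\mathrm E\tilde h_i(Z/\sqrt2)\prod_{i\notin L}\mathrm Eh_i(Z).$$

Finally, $\mathrm E\tilde h_i(Z/\sqrt2)=\sqrt2\,\mathrm Eh_i(Z)$ for $i\in L$, and $\mathrm Eh_i(Z)=\mathcal Df_i(X_i)$. □

Put $r(s)=\varphi(s)/N(s)$. The map $s\mapsto y=s+r(s)$ is an increasing bijection from the real line onto $(0,\infty)$. Define

$$J(y)=-\ln N(s)-r(s)^2/2.$$

By [14, Proposition 5.3], $J$ is positive and convex, tends to infinity at $0$, and satisfies $J'(y)=-r(s)$. Differentiating again gives $J''(y)=r(s)y/(1-r(s)y)$.

For the rest of the appendix set

$$\varepsilon=e^{-t^2/2},\qquad\theta=\varepsilon^{1.4}/2.$$

All asymptotic notation refers to $t\to\infty$ and is uniform in everything else. In particular, $J''(y)=\varepsilon^{1+o(1)}$ for $|y-t|\le1$.

**Lemma 10.** *The following holds for all sufficiently large $t$. Let $I$ be an index set, $\tau$ a real number and $v$ a vector. If $y_i=\tau+u_i\cdot v$ satisfies $|y_i-t|\le1/2$ for all $i\in I$, then*

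$$\ln\mathrm P[X_i\le\tau\text{ for all }i\in I]\ge-\frac{\|v\|^2}2-\sum_{i\in I}J(y_i)+\frac{T_\theta(I)}{16}.$$

*Proof.* Let $F(v)$ denote the first two terms on the right. On the open set where all $y_i$ are positive, $F$ is concave and tends to $-\infty$ at the boundary and at infinity. Let $v^*$ be its maximizer, and write $y_i^*=\tau+u_i\cdot v^*=s_i+r_i$ with $r_i=r(s_i)$. Stationarity gives $v^*=\sum_ir_iu_i$. The functions

$$f_i(x)=e^{r_ix+J(y_i^*)}\,1[x\le y_i^*]$$

are centered, and shifting $g$ by $v^*$ gives

$$\ln\mathrm P[X_i\le\tau\text{ for all }i\in I]=F(v^*)+\ln Y(f).\tag{20}$$

Let $I^*=\{i\in I:|y_i^*-t|\le1\}$. By stationarity,

$$F(v^*)-F(v)\ge\sum_i\big[J(y_i)-J(y_i^*)-J'(y_i^*)(y_i-y_i^*)\big].$$

All terms are nonnegative. Those with $i\notin I^*$ are at least $\frac18\min_{|y-t|\le1}J''(y)\ge2\theta$. So (18) gives

$$F(v^*)\ge F(v)+T_\theta(I)-T_\theta(I^*).\tag{21}$$

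It remains to show that $\ln Y(f)\ge T_\theta(I^*)/16$. Let $K_j$ be the distribution function of the largest of $j$ independent standard normals minus their mean. Then

$$\mathcal D^2f_i(x)=e^{2r_ix+4J(y_i^*)}K_4(y_i^*-x/2).$$

Conditioning on the largest of the four variables gives $K_4'(y)=4\chi(y)K_3(4y/3)$, where $\chi$ is the centered normal density of variance $3/4$. Since $K_3'$ is bounded and $K_3$ tends to $1$, we have $K_4''(y)\le-\chi(y)$ for large $y$. Thus, for $i\in I^*$ and on $[-1,1]$, the function $\mathcal D^2f_i$ is $1+o(1)$, its first two derivatives are $o(1)$, and

$$(\ln\mathcal D^2f_i)''\le-\varepsilon^{4/3+o(1)}.\tag{22}$$

Let $\beta(x)$ be the multiple of $\max(0,1-x^2)^3$ with $\mathrm E\beta(Z)=1$. It is centered and twice continuously differentiable, and $e^{x^2/2}\beta(x)$ is log-concave. For $i\in I^*$ write

$$\mathcal D^2f_i=2\theta\,\beta+(1-2\theta)\tilde f_i.$$

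Subtracting $2\theta\beta$ changes the second logarithmic derivative by $O(\varepsilon^{1.4})$ on $[-1,1]$, and changes nothing elsewhere. By (22), $\tilde f_i$ is still log-concave, and hence centered.

Now expand $Y(\mathcal D^2f)$ as an average over the set $L\subseteq I^*$ of indices that receive $\beta$. By Lemmas 8 and 9, the term indexed by $L$ is at least $e^{T_{1/2}(L)/4}$. Jensen's inequality and (19) give $\ln Y(\mathcal D^2f)\ge T_\theta(I^*)/4$. Two more applications of Lemma 9 give $Y(f)^4\ge Y(\mathcal D^2f)$. Combine this with (20) and (21). □

*Proof of Lemma 4.* Put

$$r=r(t),\qquad q=\frac{pN(t)}{1-p\Phi(t)},\qquad\nu=q\varepsilon^{0.9},\qquad\tau=t+c.$$

Then $c=qr$, $r\le\varepsilon$, $p\le2q$ and $1-q\le2(1-p)$. Define

$$M=(1+\nu)(\mathrm{Id}+\nu R)^{-1},\qquad H=RM-\mathrm{Id},\qquad\Delta=\sum_\lambda\frac{(\lambda-1)^2}{1+\nu\lambda},$$

where $\lambda$ runs over the eigenvalues of $R$. The corresponding eigenvalues of $H$ are

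$$\frac{\lambda-1}{1+\nu\lambda}=\frac{\lambda-1}{1+\nu}-\frac{\nu(\lambda-1)^2}{(1+\nu)(1+\nu\lambda)}.$$

Since $R$ has unit diagonal, $H_{ii}\le0$ and $\sum_i|H_{ii}|\le\nu\Delta$. The matrix $RM$ is positive semidefinite, with diagonal entries at most $1$ and norm at most $1+1/\nu$. It follows that $|H_{ij}|\le1$, and that $\delta_i=\sum_jH_{ij}^2$ is at most $3/\nu$. Comparing eigenvalues also gives $\sum_i\delta_i\le\Delta$ and

$$\operatorname{tr}MRM=n+2\operatorname{tr}H+\sum_\lambda\frac{\nu^2\lambda(\lambda-1)^2}{(1+\nu\lambda)^2}\le n+2\operatorname{tr}H+\nu\Delta.\tag{23}$$

Let $\xi_1,\dots,\xi_n$ be independent Bernoulli variables of mean $q$. Set

$$I=\{i:\xi_i=1\},\qquad v=r\sum_j\big(M(\xi-q\mathbf 1)\big)_ju_j,\qquad e_i=r\big(H(\xi-q\mathbf 1)\big)_i.$$

For $i\in I$ we have $\tau+u_i\cdot v=t+r+e_i$. For large $t$, Lemma 10 therefore applies to $I'=\{i\in I:|e_i|\le1/3\}$. We estimate the expected value of each term in that lemma, and then account for the discarded indices.

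*The first two terms.* For large $t$, the quadratic $J(t+r)-rx+\varepsilon^{0.95}x^2$ is at least $J(t+r+x)$ when $|x|\le1/3$, and is nonnegative when $|x|>1/3$. Its sum at the points $x=e_i$, $i\in I$, thus bounds $\sum_{i\in I'}J(t+r+e_i)$. Independence gives

$$\mathrm E\|v\|^2=r^2q(1-q)\operatorname{tr}MRM,\qquad\mathrm E\sum_{i\in I}e_i=rq(1-q)\operatorname{tr}H,$$

$$\mathrm E\sum_{i\in I}e_i^2\le qr^2\sum_i(H_{ii}^2+q\delta_i)\le2q^2r^2\Delta.$$

When we apply (23), the terms in $\operatorname{tr}H$ cancel, leaving

$$\mathrm E\Big[\frac{\|v\|^2}2+\sum_{i\in I'}J(t+r+e_i)\Big]\le n\Big[\frac{r^2q(1-q)}2+qJ(t+r)\Big]+3q^2\varepsilon^{2.9}\Delta.\tag{24}$$

*The determinant.* We use (19), the identity $\sum_\lambda(\lambda-1)=0$, and the inequality $x-\ln(1+x)\ge x^2/(2+2\max(x,0))$. Since $q\theta\le\nu$, these give

$$\mathrm E\,T_\theta(I)\ge-\sum_\lambda\ln\big(1+q\theta(\lambda-1)\big)\ge\frac{q^2\theta^2\Delta}2=\frac{q^2\varepsilon^{2.8}\Delta}8.\tag{25}$$

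*The discarded indices.* Assume $r\le1/12$. Given $\xi_i=1$, index $i$ is discarded only if $|r\sum_{j\ne i}H_{ij}(\xi_j-q)|>1/4$. This sum has independent centered terms bounded by $r$, and its variance is at most $s^2=r^2q(1-q)\delta_i$. Bennett's inequality [1] bounds each of its tails at level $x$ by $(\mathrm e\,s^2/(rx))^{x/r}$. Hence

$$\mathrm P[i\in I\setminus I']\le q\omega_i,\qquad\omega_i=2\alpha_i^{1/(4r)},\qquad\alpha_i=4\mathrm e\,rq(1-q)\delta_i.$$

Since $\delta_i\le3/\nu$, we have $\alpha_i=O(\varepsilon^{0.1})(1-p)$. For large $t$ this gives $\alpha_i\le(1-p)/2$ and $\sqrt{\omega_i}\le\varepsilon^3\alpha_i$. Therefore

$$\sqrt{\omega_i}\le1-p,\qquad\sum_i\sqrt{\omega_i}\le q\varepsilon^3\Delta.\tag{26}$$

An index with $\omega_i=0$ is never discarded, and we read $0\ln0$ as $0$.

*Combining the estimates.* Let $P_I=\mathrm P[X_i\le\tau\text{ for all }i\in I]$ and $\pi(I)=p^{|I|}(1-p)^{n-|I|}$. The expectation in Lemma 4 is $W=\sum_I\pi(I)P_I$. Since $I$ is determined by the pair $(I',I\setminus I')$,

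$$\sum_I\pi(I)P_{I'}\prod_{i\in I\setminus I'}\omega_i\le W\prod_i\Big(1+\frac{p\,\omega_i}{1-p}\Big).$$

Write the left side as an expectation over $\xi$ and apply Jensen's inequality. This gives

$$\ln W\ge-nKL(q\|p)+\mathrm E\ln P_{I'}-\sum_i\Big(q\omega_i\ln\frac1{\omega_i}+\frac{p\,\omega_i}{1-p}\Big).$$

By (26), the last sum is at most $3q\sum_i\sqrt{\omega_i}\le3q^2\varepsilon^3\Delta$. By (18) and (26), $\mathrm E[T_\theta(I)-T_\theta(I')]\le q^2\varepsilon^3\Delta$. Lemma 10, (24) and (25) now yield

$$\ln W\ge n\Big[-KL(q\|p)-\frac{r^2q(1-q)}2-qJ(t+r)\Big]+q^2\Delta\Big[\frac{\varepsilon^{2.8}}{128}-3\varepsilon^{2.9}-4\varepsilon^3\Big].$$

The second bracket is positive for large $t$. For the first, we have $J(t+r)=-\ln N(t)-r^2/2$ and $q\ln N(t)-KL(q\|p)=\ln(1-p\Phi(t))$. The first bracket therefore equals $\ln(1-p\Phi(t))+c^2/2$, as required. □
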